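# Optimal linear-nonlinear cascade models for noisy integrate-and-fire neurons: Exact error asymptotics under Ornstein-Uhlenbeck input

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-nonlinear (LN) cascade predicts a spike rate by passing the input through $n$ fixed linear filters and a static nonlinearity. We determine the asymptotic error of the best such model, optimized over all filters and all nonlinearities. The setting is an uncoupled population of noisy integrate-and-fire neurons without adaptation or refractory period. The noise intensity is constant, and the mean input is a stationary Ornstein-Uhlenbeck process of arbitrary amplitude and correlation time.

For every smooth membrane current on a bounded voltage interval with an absorbing threshold, the minimal root mean square error is $(C+o(1))\,n^{-3}$. For the quadratic neuron with threshold and reset at infinity it is $(C'+o(1))\,n^{-7/2}$. Both constants are positive, and we express them through the Fokker-Planck dynamics. In particular, no finite cascade is exact.

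All but $o(n)$ filters of an asymptotically optimal cascade can be taken to be windowed Fourier modes of the whitened input. A fixed number of additional quadratic "energy" channels reduces the leading error by any prescribed factor. We also obtain the eigenvalue asymptotics of the spike-triggered covariance, with exponents $7/2$ and $4$ for the two neuron types.

## Author summary

Neurons are often characterized by the few input features to which they respond. This description is useful if a few features predict the spike rate well, but it has been unclear what accuracy a given number of features can deliver for a spiking neuron. Here the question is answered, in the limit of many features, for two standard classes of noisy model neurons driven by an exponentially correlated Gaussian input. The error follows a steep power law whose exponent depends on how spikes are generated. The proof also identifies the best features and shows what they leave out: the energy of fast input fluctuations.

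## Introduction

LN cascades are a standard description of the transformation from input to spike rate. In experiments their filters are estimated by spike-triggered covariance analysis [1] or by maximizing information [2]. In theory they can be derived from the Fokker-Planck equation of a population of integrate-and-fire neurons [3]. Augustin et al. [4] compared several reductions of this equation, using smoothed Ornstein-Uhlenbeck inputs and measuring root mean square (RMS) distance and correlation. Their cascade-based models were the most accurate overall. To handle strong inputs, however, they had to leave the pure cascade and let the filter parameters follow the input. More detailed filters did not reliably help.

Such comparisons cannot separate the limitations of a particular construction from those of the cascade form itself. To do so one needs the error of the *best* cascade with a given number of filters. Agüera y Arcas and Fairhall [5] showed that the reset makes infinitely many features relevant for the deterministic leaky neuron, and they found ever more covariance modes as their simulations grew. Particular filters and covariances have since been calculated in various limits [6,7]. To our knowledge, neither the decay rate of the optimal error nor that of the covariance spectrum has been established for a noisy integrate-and-fire population.

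Here we determine both, including the leading constants. We make no assumption of weak input, slow input or weak noise. The key step concerns the gradient of the spike rate with respect to the input history. On short time scales this gradient is a universal Gaussian process multiplied by a random amplitude. The Gaussian process fixes the exponent of the error, and the amplitude fixes the constant.

Sect. Results specifies the models and states the theorems. The proofs are in Sect. Methods.

## Results

### Population models

Each neuron obeys
$$dV=[g(V)+\mu(t)]\,dt+\sigma\,dB,\qquad D=\sigma^2/2>0,$$
with its own Brownian motion $B$ and a common mean input $\mu$. We consider two spike mechanisms.

**Model H (hard threshold).** The voltage is reflected at $V_{\rm lb}$. On reaching $V_{\rm s}$ it is reset at once to $V_{\rm r}$, where $-\infty<V_{\rm lb}<V_{\rm r}<V_{\rm s}<\infty$. The current $g\in C^\infty[V_{\rm lb},V_{\rm s}]$ is arbitrary. With $b=g+\mu$, the density $p$ and the spike rate $r$ satisfy
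$$\partial_tp=-\partial_V(bp)+D\partial_V^2p+r\,\delta(V-V_{\rm r}),\qquad p(V_{\rm s},t)=0,\qquad r=-D\partial_Vp(V_{\rm s},t),$$
with zero flux at $V_{\rm lb}$. This includes the perfect, leaky and exponential neurons on a bounded voltage range. The last of these is the population from which the cascade components in [4] are computed.

**Model Q (quadratic neuron).** Here $g(V)=V^2$. A spike occurs when $V$ reaches $+\infty$, after which $V$ returns from $-\infty$.

The input is the stationary Ornstein-Uhlenbeck process with mean $\bar\mu\in\mathbb R$, standard deviation $\vartheta>0$ and correlation time $\tau>0$:
$$\mu(t)=\bar\mu+\beta\int_{-\infty}^te^{-\gamma(t-t')}\,dW(t'),\qquad \gamma=1/\tau,\quad\beta^2=2\vartheta^2/\tau .$$
The population is started in the infinite past, which gives a unique stationary rate $r(t)$ (Lemma 4). We write $\mathbb E$ for the average over inputs, $\|\cdot\|_q$ for the corresponding $L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\bar r=\mathbb E\,r(0)$.

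### Cascade models

Let $H=L^2(-\infty,0)$ and $\xi(k)=\int k\,dW$ for $k\in H$. The variables $\xi(k)$ are exactly the centered outputs at time $0$ of causal linear filters applied to $\mu$, together with their mean square limits. The smallest RMS error of a cascade with $n$ filters is therefore
$$e_n=\inf_{k_1,\dots,k_n\in H}\ \inf_{F\ \text{measurable}}\ \big\|r(0)-F\big(\xi(k_1),\dots,\xi(k_n)\big)\big\| .$$
The filters and the nonlinearity may be tuned to the neuron and to the input statistics.

Two quantities enter the result. Both depend on the realization of the input. The first is the response kernel $G(t)$, $t<0$. It is defined by
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}r(0)[\mu+\varepsilon\zeta]=\int G(t)\zeta(t)\,dt,\qquad\zeta\in C_c^\infty(-\infty,0).\tag{1}$$

The second is needed for model H. Let $u(V,t)$ be the rate at time $0$ of a population started at voltage $V$ at time $t<0$. This function solves the backward equation. Put
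$$c(t)=r(t)\big[\partial_Vu(V_{\rm s},t)-\partial_Vu(V_{\rm r},t)\big]+D\,p(V_{\rm lb},t)\,\partial_V^2u(V_{\rm lb},t).$$

We define two exponents and a random amplitude $a(t)$ as follows.

| Model | $\alpha$ | $\nu=\alpha-\frac12$ | $a(t)$ |
|---|---|---|---|
| H | $7/2$ | $3$ | $4\vartheta^2c(t)/(\tau\sigma)$ |
| Q | $4$ | $7/2$ | $4\vartheta^2G(t)/\tau$ |

Finally, let
$$S=\frac1\pi\int_{-\infty}^0\|a(t)\|^{1/\alpha}\,dt .$$

### Best achievable performance

**Theorem 1.** *For models H and Q, with any parameter values as above, $0<S<\infty$ and*
$$\lim_{n\to\infty}n^{\nu}e_n=\frac{S^\alpha}{2\sqrt\nu}.$$

For model H this reads
$$e_n\sim\frac{2\vartheta^2}{\sqrt3\,\tau\sigma}\left(\frac1\pi\int_{-\infty}^0\big(\mathbb E\,c(t)^2\big)^{1/7}dt\right)^{7/2}n^{-3}.$$

The largest achievable Pearson correlation $\rho_n$ satisfies $1-\rho_n^2=e_n^2/\operatorname{Var}r(0)$. Hence $1-\rho_n$ is of exact order $n^{-6}$ for model H and $n^{-7}$ for model Q. Within model H, the membrane current, the noise level and the input parameters affect only the constant.

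### Optimal filters and what they miss

For a bounded time window $I$, let $\varphi_{I,k}$, $k\ge1$, be the normalized nonconstant sines and cosines with period $|I|$, extended by zero. Their frequencies are $\omega_{I,k}=2\pi\lceil k/2\rceil/|I|$. The *energy* of the input in $I$ is
$$\mathcal E_I=\sum_{k\ge1}\omega_{I,k}^{-\alpha}\,\xi(\varphi_{I,k})^2 .$$

**Theorem 2.** *In the setting of Theorem 1 the following hold.*

*(i) The limit is attained by a sequence of cascades in which all but $o(n)$ filters are modes $\varphi_{I,k}$ on disjoint windows, taken up to a cutoff frequency in each window. The windows may depend on $n$. Regarded as a step function $\Omega_n(t)$ that vanishes outside the windows, the cutoff satisfies $\Omega_n/n\to\|a(\cdot)\|^{1/\alpha}/S$ in $L^1$.*

*(ii) For every $\delta>0$ there are finitely many windows, independent of $n$, with the following property. If $F$ may depend on their energies as well as on $n$ filter outputs, the minimal error is at most $(\delta+o(1))\,n^{-\nu}$.*

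For model H we will see that $\|c(t)\|$ is asymptotically proportional to $|t|^{-3/2}$ as $t\uparrow0$. The limiting cutoff profile therefore rises like $|t|^{-3/7}$ toward the present.

### Spike-triggered covariance

The spike-triggered ensemble is the input distribution reweighted by $r(0)/\bar r$. The change in covariance of the whitened input is the operator $\mathcal C$ on $H$ given by
$$\langle k,\mathcal Ck'\rangle=\operatorname{Cov}_{\rm spike}\big(\xi(k),\xi(k')\big)-\langle k,k'\rangle .$$
Let $\lambda_n^+$ and $-\lambda_n^-$ be its positive and negative eigenvalues, ordered by decreasing modulus and padded with zeros if necessary. We write $x_\pm=\max(\pm x,0)$.

**Theorem 3.** *In the setting of Theorem 1, $\mathcal C$ is compact and*
$$\lim_{n\to\infty}n^\alpha\lambda_n^\pm=\frac1{\bar r}\left(\frac1\pi\int_{-\infty}^0\big(\mathbb E\,a(t)\big)_\pm^{1/\alpha}\,dt\right)^{\alpha}.$$
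*The limit is positive for $\lambda_n^-$ in model H and for $\lambda_n^+$ in model Q.*

Thus model H always has infinitely many directions of reduced spike-triggered variance, and model Q always has infinitely many of increased variance.

## Discussion

The theorems give the asymptotic accuracy of the cascade form, independently of any method of fitting or derivation. The decay is steep, which is consistent with the practical success of small cascades. It is nevertheless only algebraic, because the neuron responds to the energy of the fluctuations that the filters leave unresolved.

The exponents have a simple interpretation. At a hard threshold, input of frequency $\omega$ acts through a boundary layer of width $\sqrt{D/\omega}$, and its second order effect is proportional to $\omega^{-3/2}$. In model Q this effect is proportional to $\omega^{-2}$. The input spectrum contributes a further factor $\omega^{-2}$, which gives $\alpha=7/2$ and $\alpha=4$. The same boundary layer produces the known $\omega^{-1/2}$ decay of the linear response [8], and the dependence of that decay on spike generation was established in [9]. The linear response alone does not limit a cascade, since one filter reproduces it exactly.

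### Extensions

**State-dependent filters.** The final models $\mathrm{LN}_{\rm exp}$ and $\mathrm{LN}_{\rm dos}$ of [4] change their filter parameters along the trajectory, so the lower bound does not apply to them. Theorem 1 shows that some departure from fixed filters is necessary to improve on $n^{-\nu}$. Theorem 2(ii) exhibits one departure that suffices.

**Other settings.** We have not treated adaptation, recurrent coupling, refractory periods, varying noise intensity or smoothed inputs. Nor have we treated unbounded voltage ranges other than that of model Q. We give no estimate of the $n$ at which the asymptotic regime begins. For an exponential neuron with a high spike voltage we expect it to begin late, because diffusion dominates the boundary layer only for $\omega\gg g(V_{\rm s})^2/D$.

### Related approaches

The negative covariance eigenvalues and chirped Fourier-like modes seen numerically in [5] resemble the structure found here, although that work concerns a deterministic neuron driven by white noise. Stimulus energies were proposed as neuronal features in [10].

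The Poincaré bound used below is the basis of the active subspace method [11,12]. In general it is only an upper bound on the error. Here we prove a matching lower bound over all filters and identify the exact constant. Exact error constants are known for scalar stochastic differential equations approximated from finitely many observations of the driving path [13,14], but those results do not cover a Fokker-Planck equation with threshold and reset.

Two ideas in the proof come from elsewhere. Freezing coefficients and discarding remainders by piecewise polynomial approximation follows Birman and Solomyak [15]. Describing a rough function as a local multiple of a reference process is in the spirit of controlled paths [16].

## Methods

We first deduce the theorems from a local expansion of the gradient, Proposition 2. We then prove that expansion for each model. The constants $C,\kappa>0$ may change from line to line. For $H$-valued random variables, $\|\cdot\|$ includes the norm of $H$.

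### Gaussian reduction

**Gradients and conditional variances.** Let $f$ be a square integrable function of the input. We call a square integrable $H$-valued variable $Y$ a *gradient of $f$ on a closed subspace $H'$* if
$$\mathbb E\big[f\,(\xi(k)\Phi-\partial_k\Phi)\big]=\mathbb E\big[\langle Y,k\rangle\Phi\big]\tag{2}$$
for all $k\in H'$ and all polynomials $\Phi$ in finitely many filter outputs.

For a finite-dimensional $U\subset H$, let $Q_U$ be the projection onto $U^\perp$ and put
$$e(f,U)=\big\|f-\mathbb E[f\mid\xi(k),\,k\in U]\big\|.$$
Then $e_n=\inf_{\dim U\le n}e(r(0),U)$.

Suppose $U^\perp\subset H'$. Expand $f$ in Hermite polynomials for an orthonormal basis adapted to $U$, and let $f_m$ be the part of degree $m$ in the coordinates of $U^\perp$. By (2),
$$e(f,U)^2=\sum_{m\ge1}\|f_m\|^2,\qquad\|Q_UY\|^2=\sum_{m\ge1}m\|f_m\|^2 .$$
Consequently
$$e(f,U)\le\|Q_UY\|,\qquad\text{and}\qquad e(f,U)^2\ge\tfrac12\|Q_UY\|^2\ \text{ if }f_m=0\text{ for all }m\ge3.\tag{3}$$

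For an $H$-valued variable $Z$ define
$$d_n(Z)=\inf_{\dim U\le n}\|Q_UZ\|,\qquad\Delta(Z)=\limsup_{n\to\infty}n^\nu d_n(Z).$$
Since $d_{n+m}(Z+Z')\le d_n(Z)+d_m(Z')$, we have $\Delta(Z+Z')\le2^\nu(\Delta(Z)+\Delta(Z'))$. Adding a variable with values in a fixed finite-dimensional space does not change $\Delta$.

**Reference processes.** For a bounded interval $I$ with left endpoint $t_I$, put
$$X_I=\sum_{k\ge1}\omega_{I,k}^{-\alpha}\,\xi(\varphi_{I,k})\,\varphi_{I,k}.$$
The half-integrals over $I$ are
$$(\mathcal I_\pm\psi)(t)=\frac1{\sqrt\pi}\int_{\{t'\in I:\ \pm(t-t')>0\}}\frac{\psi(t')}{|t-t'|^{1/2}}\,dt' .$$
For a random function $Z$ and an interval $J$, let $[Z]_{J,q}$ be the $L^q$ norm of the $L^2(J)$ distance from $Z$ to the polynomials of degree at most three.

**Lemma 1.**

*(a) For $J\subset I$ we have $[X_I]_{J,4}\le C|J|^\alpha$, with an absolute constant $C$.*

*(b) If $\alpha=7/2$, then $\sqrt2X_I''-(\mathcal I_+-\mathcal I_-)(W-W(t_I))$ is smooth inside $I$. If $\alpha=4$, then $X_I'''-W$ is affine on $I$, with slope $-\xi(1_I)/|I|$.*

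*(c) If $I'\subset I$, then $X_I-X_{I'}$ is smooth inside $I'$.*

*Proof.* (a) The squared $L^2(J)$ distance from $\varphi_{I,k}$ to the cubics is at most $C(|J|/|I|)\min\{1,(\omega_{I,k}|J|)^8\}$. Summing with the weights $\omega_{I,k}^{-2\alpha}$ gives $[X_I]_{J,2}^2\le C|J|^{2\alpha}$. The fourth moment is comparable because $X_I$ is Gaussian.

(b) Let $W^\circ$ be the periodic, mean zero primitive of $\sum_k\xi(\varphi_{I,k})\varphi_{I,k}$. On $I$ it equals $W$ plus an affine function of the stated slope. For $\alpha=4$ it equals $X_I'''$.

For $\alpha=7/2$, take the half-integrals of $W^\circ$ over the whole line. They converge uniformly as improper integrals, because $W^\circ$ has a bounded primitive. Their difference has the Fourier multiplier
$$(i\omega)^{-1/2}-(-i\omega)^{-1/2}=-\sqrt2\,|\omega|^{-3/2}\,i\omega ,$$
so it equals $\sqrt2X_I''$ on $I$. The contributions of the affine function and of the complement of $I$ are smooth inside $I$.

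(c) This follows from (b), since integration over $I\setminus I'$ contributes a function that is smooth inside $I'$. ∎

The smooth remainders are Gaussian. By Fernique's theorem their $C^m$ norms on compact subintervals have all moments.

**The local expansion.** We partition $(-\infty,0)$ into *blocks*: the intervals $[-m-1,-m]$ for $m\ge1$ and $[-2^{-m},-2^{-m-1}]$ for $m\ge0$. For a block $I$ of length $\ell$, let $\hat I$ be its $\ell/4$-neighborhood, and put
$$w_I=C\,\ell^{-\nu}(1+|\log\ell|)\,e^{-\kappa\operatorname{dist}(I,0)}.$$
Since $1-\nu/\alpha>0$,
$$\sum_I\ell\,w_I^{1/\alpha}<\infty.\tag{4}$$
Let $k_*(t)=e^{\gamma t}$. This is the filter that reads off $\mu(0)$.

**Proposition 2.** *In both models $r(0)$ is square integrable and has a gradient $Y$ on $k_*^\perp$, and $t\mapsto a(t)$ is continuous in $L^4$. For suitable $C,\kappa$, every block $I$ and every $J=[t_0,t_0+h]\subset I$ satisfy*
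$$\|Y1_I\|\le w_I\ell^\alpha,\qquad\|a(t_0)\|_4\le w_I,\qquad\big[Y-a(t_0)X_{\hat I}\big]_{J,2}\le w_I\,h^\alpha\,(h/\ell)^{1/4}.\tag{5}$$
*For $t<0$ close to $0$, $\mathbb E\,a(t)$ is negative in model H and positive in model Q.*

Together with (4), this gives $0<S<\infty$.

**Freezing the amplitude.** The next lemma replaces $a$ by a step function that depends on finitely many filter outputs.

**Lemma 3.** *For each $\delta>0$ there are finitely many disjoint windows $I_j$, an orthonormal basis of $H$ containing all $\varphi_{I_j,k}$, and bounded functions $a_j$ of finitely many coordinates in this basis, such that*
$$\int_{-\infty}^0\Big\|a(t)-\sum_ja_j1_{I_j}(t)\Big\|^{1/\alpha}dt\le\delta,\qquad\Delta\Big(Y-\sum_ja_jX_{I_j}\Big)\le\delta.\tag{6}$$

*Proof.* By (5) and Lemma 1(a), $[Y]_{J,2}\le Cw_I|J|^\alpha$ for $J\subset I$. Piecewise cubics on equal subdivisions of $I$, together with the first bound in (5), give
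$$d_n(Y1_I)\le C_I(n+1)^{-\nu}\quad\text{for all }n\ge0,\qquad C_I=Cw_I\ell^\alpha .$$

Let $T$ be a finite union of blocks and let $\Sigma=\sum_{I\not\subset T}C_I^{1/\alpha}$. Assign $\lfloor nC_I^{1/\alpha}/\Sigma\rfloor$ dimensions to each block outside $T$. Adding the squared errors gives $d_n(Y1_{T^c})\le\Sigma^\alpha n^{-\nu}$. By (4), we can fix $T$ so that its complement contributes as little as we wish to both quantities in (6).

Given $\varepsilon>0$, divide the blocks in $T$ into dyadic windows $I_j$ on which $a$ varies by at most $\varepsilon$ in $L^4$. Complete the modes $\varphi_{I_j,k}$ to a basis. By martingale convergence and truncation, there are $a_j$ of the required form with $\|a(t)-a_j\|_4\le2\varepsilon$ on $I_j$.

Now divide $T$ into cells $J=[t_0,t_0+h]$ of dyadic length $h\to0$. On a cell $J\subset I_j\subset I$ write
$$Y-a_jX_{I_j}=\big(Y-a(t_0)X_{\hat I}\big)+\big(a(t_0)-a_j\big)X_{\hat I}+a_j\big(X_{\hat I}-X_{I_j}\big).$$
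We estimate the three terms in $[\cdot]_{J,2}$.

- The first is $o(h^\alpha)$, uniformly on $T$, by (5).
- The second is at most $C\varepsilon h^\alpha$, by Hölder's inequality and Lemma 1(a).
- The third is $O(h^\alpha)$ on every cell. By Lemma 1(c) it is $O(h^{9/2})=o(h^\alpha)$ at any fixed distance from the ends of $I_j$.

The squared errors thus sum to at most $(C\varepsilon^2|T|+o(1))h^{2\nu}$, using $4|T|/h$ dimensions. Hence the part of the remainder on $T$ has $\Delta\le C\varepsilon|T|^\alpha$. Choosing $\varepsilon$ small gives (6). ∎

**Proof of Theorems 1 and 2.** Put $f=r(0)$ and apply Lemma 3. Let $U_0$ be the span of the finitely many basis vectors on which the $a_j$ depend. Abbreviate $\varphi_{jk}=\varphi_{I_j,k}$, $\omega_{jk}=\omega_{I_j,k}$ and $\xi_{jk}=\xi(\varphi_{jk})$. With sums restricted to $\varphi_{jk}\notin U_0$, define
$$q=\tfrac12\sum_{j,k}a_j\,\omega_{jk}^{-\alpha}(\xi_{jk}^2-1),\qquad Z=\sum_{j,k}a_j\,\omega_{jk}^{-\alpha}\,\xi_{jk}\,\varphi_{jk},\qquad R=Y-Z .$$
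Then $\Delta(R)\le\delta$, and $Z$ is a gradient of $q$ on $U_0^\perp$. By (3),
$$e(f-q,U)\le\|Q_UR\|\qquad\text{whenever }U\supset U_0+\mathbb Rk_*.\tag{7}$$

The $\xi_{jk}$ in these sums are independent of each other and of all the $a_j$. The covariance of $Z$ is therefore diagonal, with entries $\|a_j\|^2\omega_{jk}^{-2\alpha}$. The number of entries above $\lambda$ is $S_\delta\lambda^{-1/(2\alpha)}+O(1)$, where
$$S_\delta=\frac1\pi\sum_j|I_j|\,\|a_j\|^{1/\alpha},\qquad|S_\delta-S|\le\delta\ \text{ by (6)}.$$
Now $d_n(Z)^2$ is the sum of all but the $n$ largest entries, so
$$d_n(Z)^2\sim\frac{S_\delta^{2\alpha}}{2\nu}\,n^{-2\nu}.\tag{8}$$

Fix $\varepsilon>0$. For large $n$, choose $U_1\supset U_0+\mathbb Rk_*$ with $\dim U_1\le\varepsilon n$ and $\|Q_{U_1}R\|\le2\delta(\varepsilon n)^{-\nu}$.

*Lower bound.* Let $U$ be any space of dimension at most $n$, and put $U'=U+U_1$. The variable $q$ has degree at most two in the coordinates of $U'^\perp$. By (3) and (7),
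$$e(f,U)\ge e(f,U')\ge e(q,U')-\|Q_{U'}R\|\ge\tfrac1{\sqrt2}\,d_{\lfloor(1+\varepsilon)n\rfloor}(Z)-2\delta(\varepsilon n)^{-\nu}.$$

*Upper bound.* Let $U'$ be spanned by $U_1$ and the $n$ modes of $Z$ with the largest variance. The terms of $q$ that belong to the other modes are orthogonal, and their squared norms sum to $\frac12d_n(Z)^2$. By (7),
$$e_{\lfloor(1+\varepsilon)n\rfloor}\le e(f,U')\le\tfrac1{\sqrt2}\,d_n(Z)+2\delta(\varepsilon n)^{-\nu}.$$

Multiply both bounds by $n^\nu$ and use (8). Letting $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$ proves Theorem 1.

In window $I_j$, the upper bound retains the modes up to frequency $(1+o(1))\,n\|a_j\|^{1/\alpha}/S_\delta$. A diagonal choice of $\delta$ and $\varepsilon$, together with (6), proves Theorem 2(i).

Finally, $q$ is a function of the energies $\mathcal E_{I_j}$ and of the coordinates in $U_0$. Theorem 2(ii) thus follows from (7) and $\Delta(R)\le\delta$. ∎

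**Proof of Theorem 3.** The formula
$$\langle k,\mathcal Kk'\rangle=\mathbb E\big[f\,(\xi(k)\xi(k')-\langle k,k'\rangle)\big]$$
defines a self-adjoint Hilbert-Schmidt operator, and $\bar r\,\mathcal C-\mathcal K$ has rank at most one. By (2) with $\Phi=\xi(k')$, the operator $\mathcal K$ differs by rank at most one from $\mathcal K_Z+\mathcal K_R$, where
$$\mathcal K_Zk'=\mathbb E[Z\,\xi(k')],\qquad\mathcal K_Rk'=\mathbb E[R\,\xi(k')].$$

The operator $\mathcal K_Z$ is diagonal, with entries $(\mathbb E\,a_j)\,\omega_{jk}^{-\alpha}$. Counting them gives
$$n^\alpha\lambda_n^\pm(\mathcal K_Z)\to\Big(\frac1\pi\sum_j|I_j|\,(\mathbb E\,a_j)_\pm^{1/\alpha}\Big)^\alpha .$$

By Bessel's inequality, $\|Q_U\mathcal K_R\|_{\rm HS}\le\|Q_UR\|$. The singular values of $\mathcal K_R$ therefore satisfy $s_{2m}\le m^{-1/2}d_m(R)$. Hence the self-adjoint operator $\bar r\,\mathcal C-\mathcal K_Z$ has $\limsup_m m^\alpha s_m\le2^\alpha\delta$.

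Apply Weyl's inequality $\lambda^\pm_{n+m}(A+A')\le\lambda_n^\pm(A)+s_m(A')$ in both directions with $m=\lfloor\varepsilon n\rfloor$. Taking the same three limits and using (6) gives the formula. The positivity statements follow from the last assertion of Proposition 2. ∎

### Fokker-Planck system

It remains to prove Proposition 2. This subsection contains the steps common to both models.

**Loss of memory.** For a given input, let $\Theta(t,t')\le1$ be the largest total variation distance at time $t'$ between the laws of two neurons started at time $t$. This coefficient is submultiplicative. It bounds the contraction of mean zero measures under the forward evolution, and of the oscillation of functions under the backward evolution.

**Lemma 4.** *We have $\mathbb E\,\Theta(t,t')\le Ce^{-\kappa(t'-t)}$. Hence, almost surely, the law at any fixed time converges as the starting time tends to $-\infty$, and the limit does not depend on the initial law.*

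*Proof.* First take $\mu\equiv0$. The state space is compact once threshold and reset are identified. The probability of lying in a given nonempty open set at time $1/2$ is a continuous, positive function of the starting point. The transition density at time $1/2$ is bounded below on some open rectangle. These facts follow from ellipticity for model H, and from Hörmander's theorem and the support theorem for model Q (see below). Thus the transition probability over unit time dominates $\delta_0\pi_0$, for some $\delta_0>0$ and some probability measure $\pi_0$.

For general $\mu$, Girsanov's formula and the Cauchy-Schwarz inequality give, over a unit interval,
$$P^\mu(A)\ge P^0(A)^2\exp\Big(-\sigma^{-2}\!\int\mu^2\Big).$$
Every set or its complement has $\pi_0$-measure at least $1/2$. Therefore
$$\Theta(0,1)\le1-\eta,\qquad\eta=\tfrac14\delta_0^2\exp\Big(-\sigma^{-2}\!\int_0^1\mu^2\Big).$$

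On $L^2$ of the stationary input law, consider the contractions
$$T_1\psi(x)=\mathbb E[(1-\eta)\psi(\mu(1))\mid\mu(0)=x],\qquad T_2\psi(x)=\mathbb E[\psi(\mu(1))\mid\mu(0)=x].$$
The operator $T_2$ is compact and preserves the norm only of constants, while $\|T_11\|<1$. So $\|T_1T_2\|<1$. Using every other unit interval, we get $\mathbb E\,\Theta(0,2N)\le\|T_1T_2\|^N$. ∎

A neuron fires within unit time with positive probability, so stationarity gives $\bar r>0$.

**Random constants.** Let $K_t=1+\|\mu\|_{C^{1/4}[t-4,t+4]}$. By stationarity and Fernique's theorem, $e^{CK_t}$ has all moments, uniformly in $t$. We use two symbols for random bounds that may change from line to line:

- $\Lambda$ has each of its moments bounded uniformly over blocks.
- $\Lambda_I$ satisfies $\|\Lambda_I\|_q\le C_qe^{-\kappa_q\operatorname{dist}(I,0)}$ for every $q<\infty$, with $\kappa_q>0$.

By Lemma 4 and Hölder's inequality, $\Lambda\,\Theta(t,-1)$ is of the second kind when $t\le-1$ lies within a bounded distance of $I$.

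**From the response kernel to the gradient.** For each model we will show that (1) holds in mean square. Define
$$Y(t)=\beta\int_t^{-1}e^{-\gamma(t'-t)}G(t')\,dt',\qquad\text{so that}\qquad Y'=\gamma Y-\beta G.\tag{9}$$
The bounds on $G$ below will show that $Y$ is square integrable.

Shifting the white noise by $\varepsilon k$, with $k=(\zeta'+\gamma\zeta)/\beta$, changes $\mu$ by $\varepsilon\zeta$. Integration by parts gives $\int G\zeta=\langle Y,k\rangle$. Differentiating the Cameron-Martin formula at $\varepsilon=0$ then gives (2) for these $k$. They are dense in $k_*^\perp$, because a function orthogonal to all of them solves $y'=\gamma y$. Thus $Y$ is a gradient of $r(0)$ on $k_*^\perp$.

### Hard threshold

**Local regularity.** We use the local Schauder estimate [17, Ch. IV] in the following form. Let $w$ solve
$$w_t=Dw_{yy}+b_1w_y+b_0w+F$$
in a fixed cylinder. The cylinder is either interior or has one side on which $w=\psi$ or $w_y=0$. Suppose that $b_0,b_1$ have norm at most one in the parabolic Hölder space $C^{1/2,1/4}$. Then on any smaller cylinder that avoids the initial time and the free sides,
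$$\|w\|_{C^{5/2,5/4}}\le C\big(\|w\|_\infty+\|F\|_{C^{1/2,1/4}}+\|\psi\|_{C^{5/4}}\big).\tag{10}$$
In particular, $w_y$ is $C^{3/4}$ in time. By interpolation, $\|w\|_\infty$ may be replaced by $\|w\|_{L^1}$. For coefficients of size $K$ we apply (10) on cylinders of width proportional to $1/K$, which costs a fixed power of $K$.

*Forward equation.* Split each trajectory at its last spike. This represents $p$ as a superposition of Green functions of the absorbing-reflecting problem, with sources at the initial time or at $V_{\rm r}$. The total weight is finite on bounded time intervals, because the drift is bounded there. So $p$ is a classical solution near both ends of the voltage interval, and $r$ is the density of the expected spike count. Near $V_{\rm lb}$ the function $P=\int_{V_{\rm lb}}^Vp$ solves $P_t=DP_{VV}-bP_V$ with zero boundary value.

Since $p$ has mass one, (10) bounds the stationary solution on unit time intervals: $p$ near $V_{\rm s}$ and $P$ near $V_{\rm lb}$ have $C^{5/2,5/4}$ norm at most $\Lambda$. In particular $r\le\Lambda$.

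Applied to a population started at $(V,t)$, the same estimate gives
$$0\le u(V,t)\le\frac{CK_0^C}{\min(1,|t|)},\qquad u(V,t)\le C_dK_0^C\quad\text{for }V\le V_{\rm s}-d.\tag{11}$$
The first bound uses a cylinder of width proportional to $\min(1,|t|)^{1/2}$. For the second, the density near $V_{\rm s}$ extends by zero to earlier times, so a cylinder of fixed width can be used.

*Backward equation.* By the Markov property, $u(V(t),t)$ is a martingale for $t<0$, and $r(0)=\langle p(t),u(t)\rangle$. From here on brackets denote integration over voltage. Stopping the martingale in small cylinders identifies $u$ with the classical solution of
$$\mathcal Au:=u_t+bu_V+Du_{VV}=0,\qquad u(V_{\rm s},t)=u(V_{\rm r},t),\qquad u_V(V_{\rm lb},t)=0 .$$
The equation also holds at $V_{\rm r}$. The derivative $v=u_V$ satisfies $\mathcal Av=-g'v$ and vanishes at $V_{\rm lb}$.

Fix a block $I$. The range of $u(\cdot,t)$ shrinks as $t$ decreases. By (11) and Lemma 4, $u$ differs from a constant $u_I$ by at most $\Lambda_I/\ell$ on the $\ell/2$-neighborhood of $I$. Rescale time by $\ell$ and voltage by $\sqrt\ell$, which multiplies the drift by $\sqrt\ell\le1$. Then apply (10) in reversed time, in the following order:

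1. in the interior, to $u$, $v$ and $v_V$;
2. at $V_{\rm s}$, to $u$ with the Dirichlet datum $u(V_{\rm r},\cdot)$;
3. at $V_{\rm lb}$, to $u$ with the Neumann condition;
4. at $V_{\rm lb}$, to $v$ with the Dirichlet condition.

This bounds the following functions by $\Lambda_I$ in the rescaled $C^{5/2,5/4}$ norm on $\hat I$: $\ell(u-u_I)$ everywhere, $\ell^{3/2}v$ near $V_{\rm lb}$ and $V_{\rm r}$, and $\ell^2v_V$ near $V_{\rm r}$.

Write
$$p_{\rm lb}=p(V_{\rm lb},\cdot),\qquad v_\Delta=v(V_{\rm s},\cdot)-v(V_{\rm r},\cdot),\qquad m=v_V(V_{\rm lb},\cdot),$$
so that $c=r\,v_\Delta+Dp_{\rm lb}m$. Let $|\psi|_\theta$ be the $C^\theta$ norm of a function on $\hat I$ in the variable $t/\ell$. We have shown that
$$\begin{gathered}|r|_{3/4}+|p_{\rm lb}|_{3/4}\le\Lambda,\qquad|v(V_{\rm s},\cdot)|_{3/4}+|v(V_{\rm r},\cdot)|_{5/4}\le\Lambda_I\ell^{-3/2},\\ |m|_{3/4}+|v_V(V_{\rm r},\cdot)|_{3/4}\le\Lambda_I\ell^{-2}.\end{gathered}\tag{12}$$
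This proves the continuity of $a$ in $L^4$ and the second bound in (5).

**The response kernel.** Integration by parts gives
$$\frac d{dt}\langle p,\psi\rangle=\langle p,\mathcal A\psi\rangle-r\,[\psi(V_{\rm s})-\psi(V_{\rm r})]+Dp_{\rm lb}\,\psi_V(V_{\rm lb}).\tag{13}$$
This holds whenever $\psi$ is $C^{2,1}$ in the interior and $\psi,\psi_V,\mathcal A\psi$ extend continuously to the boundary.

Let $p^\varepsilon$ be the density for the input $\mu+\varepsilon\zeta$. Apply (13) to $p^\varepsilon$, with the unperturbed $u$ as test function, across the support of $\zeta$. The boundary terms vanish, and we obtain
$$r(0)[\mu+\varepsilon\zeta]-r(0)[\mu]=\varepsilon\int\zeta\,\langle p^\varepsilon,v\rangle\,dt .$$
By Girsanov's formula, $p^\varepsilon\to p$ in total variation. The integral is dominated by $\int|\zeta|\sup_V|v|\,dt$, which has all moments. Hence (1) holds in mean square, with $G=\langle p,v\rangle$.

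Taking $\psi=v$ in (13) gives the central identity
$$G'=-r\,v_\Delta+Dp_{\rm lb}\,m-N,\qquad N=\langle p,g'v\rangle.\tag{14}$$
For $t\le-1$ we have $|G|\le\sup|v|\le\Lambda_I$. For $-1<t<0$, (14) gives $\|G'(t)\|_q\le C_q|t|^{-2}$, and hence $\|G(t)\|_q\le C_q|t|^{-1}$. By (9),
$$\sup_I|Y|\le\Lambda_I(1+|\log\ell|).$$
This proves the first bound in (5).

The bulk term $N$ is smoother than the boundary terms in (14). Indeed, (13) with $\psi=g'v$ expresses $N'$ as the sum of boundary terms controlled by (12) and of $\langle p,\chi\rangle$, where
$$\chi=(bg''+Dg'''-g'^2)\,v+2Dg''v_V .$$
The rescaled $C^{1/2,1/4}$ norm of $\chi$ is at most $\Lambda_I\ell^{-2}$. For a fixed $\psi\in C^{1/2}$, mollifying at scale $\sqrt h$ and applying (13) shows that
$$|\langle p(t+h)-p(t),\psi\rangle|\le\Lambda\,h^{1/4}\|\psi\|_{C^{1/2}}.$$
Therefore
$$|N'|_{1/4}+|G'|_{1/4}\le\Lambda_I\ell^{-2}.\tag{15}$$

**Boundary layers.** All half-integrals are now taken over $\hat I$.

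**Lemma 5.** *Let $\ell=1$, and let $w\in C^{5/2,5/4}([0,y_0]\times\hat I)$ solve $w_t=Dw_{yy}+b_1w_y+b_0w$. Suppose that $b_0,b_1$ and their $y$-derivatives have $C^{1/2,1/4}$ norm at most $K$, where $K\ge1$. With $\psi=-Dw_{yy}(0,\cdot)$,*
$$\big\|w_y(0,\cdot)-D^{-1/2}\mathcal I_+\psi\big\|_{C^{5/4}(I)}\le CK\|w\|_{C^{5/2,5/4}}.$$

*Proof.* The function $z=w_y$ solves $z_t=Dz_{yy}+F$, with $F=\partial_y(b_1w_y+b_0w)\in C^{1/2,1/4}$ and $-Dz_y(0,\cdot)=\psi$. The bounded heat potential
$$z_0(y,t)=\int_{t_{\hat I}}^t\frac{e^{-y^2/(4D(t-t'))}}{\sqrt{\pi D(t-t')}}\,\psi(t')\,dt'$$
has the same Neumann datum, and $z_0(0,\cdot)=D^{-1/2}\mathcal I_+\psi$. The even extension of $z-z_0$ thus solves the heat equation across $y=0$. Its source is the even extension of $F$, which is still Hölder continuous. The interior case of (10) gives the claim. ∎

We apply the lemma to the four functions below, reversing time for the last two. The right column follows from the equations and their boundary conditions. In the third row we use $u_t(V_{\rm s},t)=u_t(V_{\rm r},t)$.

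| $w$ | $w_y(0)$ | $-Dw_{yy}(0)$ |
|---|---|---|
| $p(V_{\rm s}-y)$ | $r/D$ | $b(V_{\rm s})\,r/D$ |
| $P(V_{\rm lb}+y)$ | $p_{\rm lb}$ | $-b(V_{\rm lb})\,p_{\rm lb}$ |
| $u(V_{\rm s}-y)-u_I$ | $-v(V_{\rm s})$ | $\mu v_\Delta+(gv)(V_{\rm s})-(gv)(V_{\rm r})-Dv_V(V_{\rm r})$ |
| $v(V_{\rm lb}+y)$ | $m$ | $b(V_{\rm lb})\,m$ |

On a block of length $\ell$ we use the rescaled variables and multiply these functions by $\ell^{-1/2}$, $\ell^{-1/2}$, $\ell$ and $\ell^{3/2}$, respectively. Their norms are then at most $\Lambda,\Lambda,\Lambda_I,\Lambda_I$. For the first two this uses that $p$ and $P$ vanish at the respective boundary.

Fix $t_0\in I$. We write $\mathcal T(M)$ for any function that differs from an affine function by at most $CM((t-t_0)/\ell)^{5/4}$ at all $t\in I$ with $t\ge t_0$. The following rules hold:
$$\begin{aligned}\psi&=\mathcal T(|\psi|_{5/4}),&\psi\chi&=\psi(t_0)\chi+\chi(t_0)\psi+\mathcal T(|\psi|_{3/4}|\chi|_{3/4}),\\ \mathcal I_\pm\psi&=\mathcal T(|\psi|_{3/4}),&\mathcal I_\pm(\psi\mu)&=\psi(t_0)\,\mathcal I_\pm\mu+\mathcal T(|\psi|_{3/4}\sup\nolimits_{\hat I}|\mu|).\end{aligned}\tag{16}$$

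The first line is immediate. For the second, scale to $\ell=1$, which gains a factor $\sqrt\ell\le1$. Since $\mathcal I_\pm1$ is smooth on $I$, it suffices to show that $|\chi(t')|\le M|t'-t_0|^{3/4}$ implies $\mathcal I_\pm\chi=\mathcal T(M)$.

To see this, subtract from the kernel at $t=t_0+h$ its first order Taylor polynomial at $t_0$. The derivative term is integrable against $\chi$, because $-\frac32+\frac34>-1$. On $|t'-t_0|\le2h$, each of the three resulting terms contributes $O(Mh^{5/4})$. The remaining region contributes at most $CMh^2\int_{2h}^\infty x^{-5/2+3/4}dx=O(Mh^{5/4})$. This proves (16).

Lemma 5, (12) and (16) now give
$$\begin{aligned}r&=D^{-1/2}r(t_0)\,\mathcal I_+\mu+\mathcal T(\Lambda),&v_\Delta&=-D^{-1/2}v_\Delta(t_0)\,\mathcal I_-\mu+\mathcal T(\Lambda_I\ell^{-2}),\\ p_{\rm lb}&=-D^{-1/2}p_{\rm lb}(t_0)\,\mathcal I_+\mu+\mathcal T(\Lambda),&m&=D^{-1/2}m(t_0)\,\mathcal I_-\mu+\mathcal T(\Lambda_I\ell^{-2}).\end{aligned}$$
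Insert these into (14), using the product rule in (16) and the bound (15) for $N$. The result is
$$G'=-D^{-1/2}c(t_0)\,(\mathcal I_+-\mathcal I_-)\mu+\mathcal T(\Lambda_I\ell^{-2}).$$

On $\hat I$, the function $\mu-\beta(W-W(t_{\hat I}))$ has $C^1$ norm at most $\Lambda$. By (16), Lemma 1(b) and Brownian scaling,
$$(\mathcal I_+-\mathcal I_-)\mu=\sqrt2\,\beta X_{\hat I}''+\mathcal T(\Lambda).$$
By (9), $Y''=\gamma^2Y-\gamma\beta G-\beta G'$. The first two terms are $\mathcal T(\Lambda_I\ell^{-2})$, by (15) and the bounds on $Y$ and $G$. Since $\beta^2\sqrt{2/D}=4\vartheta^2/(\tau\sigma)$, we arrive at
$$Y''-a(t_0)X_{\hat I}''=\mathcal T(\Lambda_I\ell^{-2}).$$

Integrate twice from $t_0$. On $J=[t_0,t_0+h]$, the $L^2(J)$ distance of $Y-a(t_0)X_{\hat I}$ from the cubics is then at most
$$\Lambda_I\,\ell^{-2}\,h^{5/2}\,(h/\ell)^{5/4}=\Lambda_I\,\ell^{-3}\,h^{7/2}\,(h/\ell)^{1/4}.$$
This is the third bound in (5).

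**The amplitude near the present.** Let $\ell=|t|\to0$. The second bound in (11), combined with (10), gives $|v(V_{\rm r},t)|\le\Lambda\ell^{-1/2}$ and $|m(t)|\le\Lambda\ell^{-1}$. It remains to determine $v(V_{\rm s},t)$.

Fix the input and put $u_\ell(y)=\ell\,u(V_{\rm s}-\sqrt\ell\,y,-\ell)$. This is the rate at time $1$ of a rescaled neuron started at distance $y>0$ from threshold. Its drift is $O(\sqrt\ell)$, and its lower barrier recedes to infinity. By (11), the expected number of spikes after the first is $O(\ell)$. Its expected spike count therefore converges to the first passage distribution of Brownian motion.

By (10), the rescaled rates are equicontinuous on the time interval $[\frac12,1]$. So they converge to the first passage density:
$$u_\ell(y)\to\frac{y}{\sqrt{4\pi D}}\,e^{-y^2/(4D)} .$$
The $u_\ell$ are bounded in $C^2$ up to $y=0$, so their derivatives at $0$ converge as well. Hence
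$$|t|^{3/2}c(t)\to-\frac{r(0)}{\sqrt{4\pi D}}\qquad(t\uparrow0).$$
By (12) and the bound on $m$ just obtained, the left side has uniformly bounded moments. The convergence thus also holds in mean square. Since $\bar r>0$, it follows that $\mathbb E\,a(t)<0$ near $0$. This proves Proposition 2 for model H.

### Quadratic neuron

**Phase representation.** With $V=\tan(x/2)$, the neuron becomes a smooth diffusion on the circle, the theta neuron [18]:
$$dx=(1-\cos x)\,dt+(1+\cos x)(\mu\,dt+\sigma\circ dB).$$
Let $p$ now denote the density of $x$, so that $r=2p(\pi,\cdot)$. Define
$$L_0p=-\partial_x[(1+\cos x)p],\qquad L_1p=-\partial_x[(\sin x)p],\qquad L_2p=-\partial_x[(1-\cos x)p].$$
These operators correspond to the vector fields $\partial_V$, $V\partial_V$ and $V^2\partial_V$. They satisfy
$$[L_0,L_1]=-L_0,\qquad[L_0,L_2]=-2L_1,\qquad[L_1,L_2]=-L_2 .$$
The Fokker-Planck operator is $\mathcal L=L_2+\mu L_0+DL_0^2$. Its evolution $\mathcal S(t',t)$ from $t$ to $t'$ preserves smooth functions. By the maximum principle, the norm of $\mathcal S(t',t)$ on $L^\infty$ is at most $\exp\big(C\int_t^{t'}(1+|\mu|)\big)$.

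**Smoothing.** The noise field vanishes only at $x=\pi$, where its second bracket with the drift does not vanish. Hörmander's condition thus holds uniformly for the process $x^0$ with $\mu\equiv0$. By the estimates of Kusuoka and Stroock [19], for each $k$ there are $C,N,q$ such that
$$\big|E_B[\psi^{(k)}(x^0(h))\,\Psi]\big|\le Ch^{-N}\|\psi\|_\infty\|\Psi\|_{\mathbb D^{k,q}},\qquad0<h\le1,$$
uniformly in the starting point. Here $E_B$ averages over $B$, and $\mathbb D^{k,q}$ is the Malliavin-Sobolev space.

Apply this on the last $h=K_t^{-2}$ time units before $t$, with $\Psi$ the Girsanov density of the input. Since $\int\mu^2\le1$ on that interval, the Sobolev norms of $\Psi$ are bounded by constants. Hence $\mathcal S(t,t-1)$ maps finite measures into each $C^k$, with norm at most $\Lambda$. In particular $\|p(t)\|_{C^k}\le\Lambda$ for each fixed $k$, and $r\le\Lambda$.

**The response kernel.** For a nonempty product $M$ of the $L_i$, put
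$$G_M(t)=2\big(\mathcal S(0,t)Mp(t)\big)(\pi),$$
and extend this definition linearly in $M$. For each fixed $M$ we have $|G_M|\le\Lambda_I$ on each block. For $t\ge-1$ this follows from the $L^\infty$ bound. For $t<-1$, the function $Mp(t)$ has mean zero, so it contracts in $L^1$ by the factor $\Theta(t,-1)$ before being smoothed during $[-1,0]$.

Duhamel's formula gives
$$r(0)[\mu+\varepsilon\zeta]-r(0)[\mu]=2\varepsilon\int\zeta(t)\big(\mathcal S(0,t)L_0p^\varepsilon(t)\big)(\pi)\,dt .$$
For $|\varepsilon|\le1$ the $p^\varepsilon$ are bounded in $C^2$ by a variable with all moments. They converge to $p$ in total variation, and hence in $C^1$. Thus (1) holds in mean square, with $G=G_{L_0}$. The bound on $G$ and (9) give the first two estimates in (5) and the continuity of $a$.

Differentiation in $t$ gives $G_M'=G_{[M,\mathcal L]}$. In particular, each $G_M$ is Lipschitz on $I$ with constant $\Lambda_I$. The commutation relations yield
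$$G'=-2G_{L_1},\qquad G''=-2\mu G+2G_{L_2}-4D\,G_{L_0^2}.$$
By (9), the function $Y'''-2\beta\mu G$ is therefore Lipschitz on $I$ with constant $\Lambda_I$.

Write
$$\mu G=\beta G(t_0)W+G(t_0)(\mu-\beta W)+\mu\,(G-G(t_0)).$$
The last two terms change by at most $\Lambda_Ih$ between $t_0$ and $t_0+h$. Since $a=2\beta^2G$, Lemma 1(b) shows that $(Y-a(t_0)X_{\hat I})'''$ changes by at most $\Lambda_I\ell^{-1/2}h$ over the same interval.

Integrating three times bounds the $L^2(J)$ distance of $Y-a(t_0)X_{\hat I}$ from the cubics by $\Lambda_Ih^4(h/\ell)^{1/2}$. This gives the third estimate in (5).

Finally,
$$G(0)=2(L_0p)(\pi,0)=0,\qquad G'(0)=-4(L_1p)(\pi,0)=-2r(0).$$
Hence $\mathbb E\,G(t)=2\bar r|t|+O(t^2)$, which is positive for $t<0$ close to $0$. This proves Proposition 2 for model Q and completes the proofs of Theorems 1–3. ∎
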